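# Uniform Universality Implies Sobolev Universality for Deep Narrow MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a deep, narrow multilayer perceptron (MLP) must be wider to approximate maps together with their derivatives than to approximate their values alone. Let $n$ and $m$ be the input and output dimensions. For Leaky-ReLU networks, we prove that the minimum width for universal approximation in $W^{1,p}$ *equals* the minimum width in the uniform norm, for every $n$, every $m\ne3$ and every $n<p<\infty$. For $m=3$, the two widths differ by at most one. When $m\ge n$, the endpoint norm $W^{1,\infty}$ also costs at most one additional neuron. The main proof has two steps. First, we show that uniform universality implies approximation, with all derivatives, of a class of maps that we call staircase maps. Second, we show that these maps are dense in $W^{1,p}$ up to a change of output coordinates. The results extend to ReLU and to monotone smooth activations with a loss of at most one neuron.

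## 1 Introduction

MLPs of fixed width and arbitrary depth have the *universal approximation property* (UAP) once their width reaches a threshold, called the *minimum width*. The threshold depends on how the error is measured. For Leaky-ReLU networks on a cube, it is $\max(n,m,2)$ in $L^p$ (Cai, 2023). In the uniform norm it can be larger. It is then governed by a problem about embeddings (Hwang, 2023), and its value is unknown for most $(n,m)$.

Methods such as Sobolev training (Czarnecki et al., 2017) also fit derivatives. With this motivation, Hwang (2025) studied the minimum width in $W^{1,\infty}$ and computed it for several families of dimensions. Those lower bounds use the stability of self-intersections under $C^1$-small perturbations. That paper ends by asking for tools that bridge the gap between this norm and the uniform norm. The underlying question is whether control of derivatives really requires more width.

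Standard smoothing arguments do not answer it. The hidden state of a narrow network is essentially an embedding, and averaging or mollifying destroys injectivity. Moreover, for an individual target the two kinds of approximation can differ. Akhmetiev & Melikhov (2017) construct a stable immersion that is a uniform limit of embeddings into a larger Euclidean space, but is not a $C^\infty$ limit of such embeddings.

We show that, for universal approximation, first derivatives in any $L^p$ norm with finite $p$ come at no cost in width, apart from a possible single neuron when $m=3$. The proof does not require knowing either width. Our contributions are the following.

- We prove that the uniform and $W^{1,p}$ minimum widths coincide for $n<p<\infty$, for all $n$ and all $m\ne3$. (Theorems 4.2 and 4.3)
- For $m\ge n$, we prove that the $W^{1,\infty}$ minimum width exceeds the uniform one by at most one. At the geometric level, one extra dimension suffices for derivatives of all orders. (Theorems 4.2 and 5.7)
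- We develop a method that converts uniform approximations by embeddings, with no control of their derivatives, into smooth approximations of a dense class of maps. It works in every codimension at least three. (Propositions 5.2 and 5.3)

## 2 Related Works

Hanin & Sellke (2017) proved that the uniform minimum width of ReLU networks lies between $n+1$ and $n+m$. Johnson (2019) and Kidger & Lyons (2020) treated more general activations. Exact $L^p$ widths were found by Park et al. (2021), Cai (2023) and Kim et al. (2024).

Hwang (2023, 2025) reduced the uniform and $W^{1,\infty}$ problems to two separate problems about projections of embeddings. Both have the upper bound $\min(n+m,\max(2n+1,m))$. Chu & Weinkove (2026) proved that the uniform minimum width of ReLU networks is $n+m$ for $n\in\{2,3,4,7,8\}$ and $m\le n$. They expect this formula to fail for some $m\le n$, and they note that the lower bounds of Hwang (2025) do not directly extend to the uniform norm. These works identify the uniform and Sobolev widths only in cases where both can be computed.

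In topology, the closest result is Theorem 2 of Akhmetiev & Melikhov (2017), which builds on Melikhov (2017). It compares uniform approximation by embeddings with exact lifting to embeddings. It assumes $m\ge n$, a large ambient dimension and, in the smooth case, a further restriction on the singularities or dimensions. Our Theorem 5.7 combines their desuspension argument with the removal of singularities of Gromov & Eliashberg (1971) and Szűcs (1982).

Our $W^{1,p}$ theorem needs a different method, since it covers ambient dimensions far below $3n/2$, where double points do not control embeddings. Its general position step is inspired by the theorem that concordance implies isotopy in codimension at least three (Hudson, 1970). We also use the compression theorem (Rourke & Sanderson, 2001), the deformation argument of Moser (1965), and the local-to-global scheme for quantitative transversality of Donaldson (1996).

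## 3 Notation and Definition

Let $Q=[0,1]^n$. For a vector-valued map $G$ and an index set $I$, we write $G_I$ for the corresponding components, and $G_{1:m}$ for the first $m$. Scalar functions act on vectors componentwise. We put $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$. For a matrix $A$, we put $s(A)=\min_{|\xi|=1}|A^\top\xi|$, so that $s(A)>0$ exactly when the rows are independent.

### 3.1 Deep Narrow MLP

An MLP alternates affine maps with componentwise activations. Its width is the largest dimension of a hidden layer. Following Hwang (2025), LR is the family of Leaky-ReLU functions with arbitrary positive slope on the negative half-line. We set $\alpha(\mathrm{LR})=0$. We set $\alpha(\sigma)=1$ if $\sigma$ is ReLU or a monotone non-polynomial $C^{1,1}$ function. Only these activations are considered.

### 3.2 Projected Embeddings

For $l\ge\max(n,m)$, define
$$\mathcal E_l=\{G_{1:m}\mid G:Q\to\mathbb R^l\text{ is a smooth embedding}\}.$$

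**Definition 3.1.** For a norm $X$, let $\Omega_X(n,m)$ be the least $l\ge\max(n,m)$ such that $\mathcal E_l$ is $X$-dense in $C^\infty(Q;\mathbb R^m)$.

The quantity $\Omega(n,m)$ of Hwang (2025) is $\Omega_{C^1}=\Omega_{W^{1,\infty}}$. Density persists when $l$ increases. By rescaling, it also holds on every cube or ball. Morrey's inequality, the graph embedding and Whitney's theorem give, for $p>n$ and $r\ge1$,
$$\Omega_{C^0}\le\Omega_{W^{1,p}}\le\Omega_{C^r}\le\min(n+m,\max(2n+1,m)).\tag{1}$$

### 3.3 General Position

We repeatedly use the following consequence of Sard's theorem. Consider $N$ smooth equations on a manifold of dimension less than $N$, depending affinely on finitely many parameters. Suppose that, at each point, the parameters can give the equations arbitrary values. Then there is no solution for almost every choice of parameters.

## 4 Universal Approximation

### 4.1 Problem Formulation

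Let $w^X_{\min}(n,m,\sigma)$ be the least width at which MLPs with activation $\sigma$ approximate every smooth map $Q\to\mathbb R^m$ in the norm $X$. By density, the targets may equally be all continuous maps for $X=C^0$, all $W^{1,p}$ maps for $X=W^{1,p}$ with $p<\infty$, and all $C^1$ maps for $X=W^{1,\infty}$.

The link to embeddings is known.

**Proposition 4.1.** *For $X=C^0$ or $X=W^{1,p}$ with $1\le p\le\infty$,*
$$\Omega_{C^0}(n,m)\le w^{C^0}_{\min}(n,m,\sigma),\qquad w^X_{\min}(n,m,\sigma)\le\Omega_X(n,m)+\alpha(\sigma).$$

*Proof.* A universal width $l$ is at least $\max(n,m)$ (Cai, 2023). A network of width $l$ with continuous monotone activations lies in the uniform closure of $\mathcal E_l$. To see this, pad its layers to dimension $l$, perturb the affine maps to invertible ones, and perturb the activations to smooth functions with nonvanishing derivative (Hwang, 2023; Chu & Weinkove, 2026). This gives the first inequality.

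Every smooth embedding $Q\to\mathbb R^l$ extends to a diffeomorphism of $\mathbb R^l$ (Palais, 1960). By Theorem 4.1 of Hwang (2025), networks of width $l+\alpha(\sigma)$ approximate every such diffeomorphism in $W^{1,\infty}_{\rm loc}$. Restricting and projecting gives the second inequality. ∎

### 4.2 Main Results

**Theorem 4.2.** *Let $n,m\in\mathbb N$.*

1. *Let $n<p<\infty$. If $m\ne3$, then*
$$\Omega_{W^{1,p}}(n,m)=\Omega_{C^0}(n,m).$$
*If $m=3$, the two sides differ by at most one.*
2. *If $m\ge n$, then for every $r\in\mathbb N$,*
$$\Omega_{C^0}(n,m)\le\Omega_{C^r}(n,m)\le\Omega_{C^0}(n,m)+1.$$
*The first inequality can be strict only if $m<2n$ and $\Omega_{C^0}(n,m)=n+\lfloor m/2\rfloor+1$.*

The proof is in Section 5.4. With Proposition 4.1, we obtain the statement for networks.

**Theorem 4.3.** *For $m\neq3$ and $n<p<\infty$,*
$$w^{W^{1,p}}_{\min}(n,m,\mathrm{LR})=w^{C^0}_{\min}(n,m,\mathrm{LR})=\Omega_{C^0}(n,m).$$
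*For the other activations of Section 3.1, both widths lie in $\{\Omega_{C^0},\Omega_{C^0}+1\}$. Moreover, for all $m\ge n$,*
$$w^{C^0}_{\min}(n,m,\mathrm{LR})\le w^{W^{1,\infty}}_{\min}(n,m,\mathrm{LR})\le w^{C^0}_{\min}(n,m,\mathrm{LR})+1.$$

Thus, for $m\ne3$, a Leaky-ReLU width that is universal in the uniform norm is universal in $W^{1,p}$ for every $1\le p<\infty$. It also approximates every $C^1$ map in every Hölder norm of exponent less than one.

## 5 Comparison of the Widths $\Omega_X(n,m)$

### 5.1 Upper Bound of $\Omega_{W^{1,p}}$

**Definition 5.1.** Let $0<\delta<1/2$.

- A smooth map $u:\mathbb R^n\to\mathbb R^m$ is *$\delta$-regular* if there is $c>0$ such that $s(Du_I(x))\ge c$ whenever $I\neq\emptyset$ and $\langle u_j(x)\rangle\le\delta$ for all $j\in I$.
- A *$\delta$-staircase* is a smooth non-decreasing function $\theta$ with $\theta(t+1)=\theta(t)+1$ and $\operatorname{supp}\theta'\subset\{\langle t\rangle<\delta\}$.
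- For such $u$ and $\theta$, we call $\theta\circ u$ a *staircase map*.

A $\delta$-regular map may have complicated singularities. The definition only requires each linear dependence among the $Du_j$ to involve a component whose value lies on a plateau of $\theta$.

**Proposition 5.2.** *If $l\ge\max(\Omega_{C^0}(n,m),n+3)$, then every staircase map is, on every cube, a $C^\infty$ limit of maps $G_{1:m}$ with $G$ a smooth embedding into $\mathbb R^l$.*

The proof is in Appendix A. We start with an embedding $G$ such that $G_{1:m}$ is uniformly close to $u$. We modify one coordinate at a time so that $G_j$ crosses each integer exactly where $u_j$ does. The new coordinate must increase along a flow in the domain, and it must preserve the order of any two points that the other coordinates fail to separate. In codimension at least three, these requirements generically form no cycle, so they can be met together. The plateaus of a staircase then erase all remaining errors.

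**Proposition 5.3.** *Let $1\le p<\infty$. The maps*
$$x\mapsto\Lambda\big(\theta\circ u(x/h)\big),$$
*where $\theta\circ u$ is a staircase map, $h>0$, and $\Lambda$ is a smooth diffeomorphism of $\mathbb R^m$, are dense in $W^{1,p}(Q;\mathbb R^m)$.*

The proof is in Appendix B. Since $\mathcal E_l$ is invariant under diffeomorphisms of $\mathbb R^m$, the two propositions give the following bound.

**Theorem 5.4.** *For all $n,m$ and $1\le p<\infty$, we have $\Omega_{W^{1,p}}\le\max(\Omega_{C^0},n+3)$.*

### 5.2 Lower Bound of $\Omega_{C^0}$

To remove the term $n+3$, we need a lower bound in the uniform norm. Call $(x,y)$ a *transverse pair* of $f$ if $x\ne y$, $f(x)=f(y)$, and the images of $Df(x)$ and $Df(y)$ together span $\mathbb R^m$. Let $D^m$ be the closed unit ball. The next lemma is a version of arguments of Akhmetiev & Melikhov (2017) and Chu & Weinkove (2026).

**Lemma 5.5.** *Let $f:\mathbb R^n\to\mathbb R^m$ be smooth. Let $Z$ be a compact set of transverse pairs, invariant under $(x,y)\mapsto(y,x)$. If $m+k\ge\Omega_{C^0}(n,m)$, there is a continuous map $\Phi:Z\times D^m\to S^{m+k-1}$ such that*
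$$\Phi(y,x,-e)=-\Phi(x,y,e),\qquad \Phi(x,y,e)=(e,0)\ \text{ for }|e|=1.$$
*In particular, $Z$ cannot be a $k$-sphere with the antipodal involution.*

*Proof.* The matrix $S=Df(x)Df(x)^\top+Df(y)Df(y)^\top$ is invertible. Put $\xi(x,y,e)=x+\rho Df(x)^\top S^{-1}e$. For small $\rho>0$, the points $\xi(x,y,e)$ and $\xi(y,x,-e)$ are distinct, and their images under $f$ differ by $\rho e+O(\rho^2)$.

Fix such a $\rho$. Choose an embedding $G$ of a large cube into $\mathbb R^{m+k}$ with $G_{1:m}$ sufficiently close to $f$. Then
$$G(\xi(x,y,e))-G(\xi(y,x,-e))$$
never vanishes, has the required symmetry, and has positive inner product with $(e,0)$ for $|e|\ge1/2$. On that region, interpolate linearly to $(e,0)$. Normalizing gives $\Phi$.

If $Z=S^k$, then $\Phi$ descends to an odd map from the join $S^k*S^{m-1}=S^{m+k}$ to $S^{m+k-1}$. This contradicts the Borsuk–Ulam theorem. ∎

**Lemma 5.6.** $\Omega_{C^0}(n,m)\ge n+\min(n,\lfloor m/2\rfloor)+1$.

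*Proof.* Forgetting or appending an output coordinate gives
$$\Omega_{C^0}(n,m)\le\Omega_{C^0}(n,m+1)\le\Omega_{C^0}(n,m)+1.$$
It therefore suffices to treat $m=2a$ with $1\le a\le n$. Put $k=n-a$. Use tubular coordinates $(z,t)\in S^k\times\mathbb R^a$ near a standard sphere in $\mathbb R^n$. Near the sphere, define
$$f(z,t)=(t,\ P(z)+A(z)t),$$
where $P$ is an $\mathbb R^a$-valued quadratic form and the $a\times a$ matrix $A(z)$ is linear in $z$. Extend $f$ smoothly.

The pair $((z,0),(-z,0))$ is transverse if the $a\times(k+a)$ matrix $(DP(z)|_{T_zS^k},A(z))$ is surjective. For each $z$, the parameters $(P,A)$ can give this matrix any value. Non-surjective matrices form a finite union of manifolds of codimension at least $k+1$. Hence, for generic $(P,A)$, all these pairs are transverse. Lemma 5.5 gives $\Omega_{C^0}>m+k=n+a$. ∎

### 5.3 Upper Bound of $\Omega_{C^r}$

**Theorem 5.7.** *For all $n,m,r$,*
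$$\Omega_{C^r}\le\max\big(\Omega_{C^0},\ n+\lfloor\max(n,m)/2\rfloor+2\big).$$

The proof is in Appendix C. In particular, any lower bound on Hwang's $\Omega(n,m)$ that exceeds $n+\lfloor\max(n,m)/2\rfloor+2$ also holds in the uniform norm.

### 5.4 Proof of Theorem 4.2

If $m\le2$ or $m\ge2n$, then Lemma 5.6 and $\Omega_{C^0}\ge m$ show that all terms of (1) are equal.

Otherwise $3\le m<2n$, and $\Omega_{C^0}\ge n+\lfloor m/2\rfloor+1$. This bound is at least $n+3$ when $m\ge4$, and it is $n+2$ when $m=3$. Theorem 5.4 and (1) prove part 1. For $m\ge n$, the second term in Theorem 5.7 exceeds the same lower bound by exactly one. This proves part 2. ∎

## 6 Limitation

Our comparison is incomplete at $p=\infty$. For $m<n$, Theorem 5.7 gives equality only when $\Omega_{C^0}\ge\lfloor3n/2\rfloor+2$. The staircase construction leaves a derivative error on a set of small measure, so it does not reach this endpoint. We also do not decide whether the extra neuron in Theorem 4.2 is ever needed.

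We compare the minimum widths without computing their common value, and we give no bounds on depth. The statements for $r\ge2$ concern the geometric widths, since the network approximation theorem that we cite controls only first derivatives.

## 7 Conclusion

The minimum width of deep, narrow Leaky-ReLU MLPs is constant from the uniform norm through all $W^{1,p}$ norms with $n<p<\infty$, apart from a possible single neuron when $m=3$. For $m\ge n$, it changes by at most one at $W^{1,\infty}$. In these ranges, the obstruction to narrow approximation is already present at the level of function values, and progress on either minimum width transfers to the other.

## A Proof of Proposition 5.2

Fix a $\delta$-regular map $u$ and $l\ge\max(\Omega_{C^0},n+3)$. There are bounded smooth vector fields $X_1,\dots,X_m$ on $\mathbb R^n$ such that, wherever $\langle u_j\rangle\le\delta$,
$$Du_j\,X_i=\begin{cases}1&i=j,\\0&i\ne j.\end{cases}\tag{2}$$
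Indeed, regularity gives local solutions of norm at most $2/c$, and a partition of unity joins them.

Their flows $\varphi^i_t$ are complete. For $a\in\mathbb Z$, the map $(z,t)\mapsto\varphi^i_t(z)$ identifies $\{u_i=a\}\times(-\delta,\delta)$ with the slab $\{|u_i-a|<\delta\}$. We call $(z,t)$ *slab coordinates*. For $j\ne i$, the flow $\varphi^i$ preserves every level set $\{u_j=b\}$ with $\langle b\rangle<\delta$, and each of its two sides.

We use the local and relative form of the compression theorem.

**Lemma A.1** (Rourke & Sanderson, 2001, Section 4). *Let $M\subset\mathbb R^q\times\mathbb R$ be a compact smooth submanifold, possibly with boundary, with $\dim M<q$. Let $\nu$ be a nowhere tangent vector field along $M$ that points vertically upward near $C\times\mathbb R$, where $C$ is compact. Then $\nu$ can be made vertically upward everywhere by an arbitrarily $C^0$-small ambient isotopy, together with a homotopy through nowhere tangent fields. Both can be taken stationary on $C\times\mathbb R$.*

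### A.1 Aligning the Level Sets

Say that $G$ is *aligned in coordinate $j$* if, for every integer $a$, the function $G_j-a$ is a smooth positive multiple of $u_j-a$. Equivalently, the two functions have the same sign everywhere, and $DG_j\ne0$ where they vanish.

**Lemma A.2.** *For every $0\le i\le m$, closed ball $K$ and $\epsilon>0$, there is a smooth embedding $G$ of a neighborhood of $K$ into $\mathbb R^l$ that is aligned in coordinates $1,\dots,i$ and satisfies $|G_{1:m}-u|<\epsilon$.*

*Proof.* The case $i=0$ is the assumption $l\ge\Omega_{C^0}$. Suppose the statement holds for $i-1$.

Choose concentric closed balls $K\subset K_1\subset K_2$ whose radii increase by more than $1+\sup|X_i|$. Take $\partial K_2$ transverse to all manifolds $\{u_J=a\}$ with $a\in\mathbb Z^J$. Start with an embedding near $K_2$, aligned in coordinates $j<i$, with error less than $\epsilon/2$. For small $\epsilon$, we produce the required embedding with error $O(\epsilon)$. The constant will depend only on $u$ and the balls, which suffices.

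Write $R$ for $G$ with its $i$-th coordinate deleted.

**Step 1: making $R$ an immersion.** Call $H=\{b\in\mathbb R^l\mid b_J=a\}$ a *flat* if $J\subset\{1,\dots,i-1\}$ and $a\in\mathbb Z^J$. Every flat is parallel to $e_i$. By alignment and regularity, $G$ is transverse to every flat. Thus $M_H=G(K_2)\cap H$ has codimension $l-n\ge3$ in $H$. Its normal bundle in $H$ is the restriction of the normal bundle of $G(K_2)$.

Since $K_2$ is a ball, the latter bundle has a nowhere zero section $\nu$. We process the finitely many relevant flats in order of increasing dimension, arranging that $\nu$ is represented by $e_i$ near each processed flat.

When we reach $H$, this already holds near $H\cap\{b_j\in\mathbb Z\}$ for all $j<i$ with $j\notin J$. Apply Lemma A.1 to $M_H\subset H$, with $e_i$ vertical. We obtain a small isotopy $\Phi_t$ of $H$ that is stationary near those intersections, within a large bounded region containing the image. Extend it to $\mathbb R^l$ by
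$$(z,b_J)\mapsto(\Phi_{\beta(b_J-a)}(z),b_J),$$
where $\beta$ is a cutoff of small support with $\beta(0)=1$.

In the relevant region, this diffeomorphism preserves both sides of each hyperplane $\{b_j=a'\}$ with $j<i$ and $a'\in\mathbb Z$. It is the identity near the previously processed flats. Compose $G$ with it and transport $\nu$. The homotopy in Lemma A.1 lets us make $\nu$ equal to $e_i$ along $M_H$. Linear interpolation then makes it equal to $e_i$ near $M_H$.

The last flat is $\mathbb R^l$ itself. At that point $e_i$ is nowhere tangent to $G(K_2)$, so $R$ is an immersion. Alignment is preserved, and the error can be kept below $\epsilon$.

**Step 2: excluding cycles.** Consider two kinds of *moves* from $x$ to $y$ in $K_2$.

- A *jump*: $R(x)=R(y)$ and $G_i(x)<G_i(y)$.
- A *slide* of duration $t>0$: $y=\varphi^i_t(x)$, and the trajectory stays in $K_2\cap\{\langle u_i\rangle\le\delta/2\}$.

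Consecutive moves of the same kind merge into one move of that kind. No move returns to its starting point. Both kinds preserve the set $J=\{j<i\mid u_j\in\mathbb Z\}$ and the value of $u_J$. A sequence of moves therefore stays in one of the manifolds on which these data are constant. Its dimension is $d=n-|J|$.

Perturb $G_j$ by $\sin(\pi u_j)P_j$ for $j<i$, and by $P_j$ for $j>i$, where the $P_j$ are small polynomials of degree at most $2n$. All properties obtained so far persist on $K_2$. At any $2n$ distinct points of the manifold just described, these perturbations vary the values of the $G_j$ with $j\notin J\cup\{i\}$ independently. Each jump thus imposes $l-1-|J|\ge d+2$ independent equations.

Now count alternating sequences whose points are distinct.

- A closed sequence with $r\le n$ jumps is specified by the starting points and durations of its $r$ slides. It has $r(d+1)<r(d+2)$ parameters.
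- An open sequence with $n$ jumps, beginning and ending with a jump, has $2d+(n-1)(d+1)<n(d+2)$ parameters.

By Section 3.3, we can choose the perturbation so that neither type exists.

Then no alternating sequence visits a point twice. Otherwise, take a shortest closed portion, and merge its first and last moves if they are of the same kind. The result is a closed alternating sequence with distinct points. It is either of the first excluded type or contains one of the second.

Consequently, every sequence of moves has at most $n-1$ jumps after merging. A jump lowers $u_i$ by less than $2\epsilon$, and a slide raises $u_i$ by its duration. So a sequence from $z$ to $x$ with total sliding time $T$ satisfies
$$u_i(x)\ge u_i(z)+T-2(n-1)\epsilon.\tag{3}$$

**Step 3: constructing a monotone coordinate.** Since $R$ is an immersion on the compact set $K_2$, distinct points in one fiber are uniformly separated. The fibers therefore have at most $\mu$ points, for some $\mu$. Since $G$ is also injective, the set of jumps is compact. Before merging, every sequence has fewer than $n\mu$ jumps.

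Call a pair in $K_2\times K_2$ a *$\rho$-jump* if its points lie within distance $\rho$ of the respective points of a jump. For small $\rho>0$, every sequence of slides and $\rho$-jumps has fewer than $n\mu$ of the latter, and satisfies
$$u_i(x)\ge u_i(z)+T-2n\epsilon.\tag{4}$$
To prove the first assertion, suppose there were sequences with exactly $n\mu$ such jumps for $\rho\to0$. Merge consecutive slides, whose durations are then at most $\delta$, and pass to a convergent subsequence. The limit has $n\mu$ true jumps, a contradiction. With the length now bounded, the same argument deduces (4) from (3).

Define
$$V(x)=\sup\Big(u_i(z)+T+\frac{\epsilon}{\mu}N\Big).$$
The supremum is over all sequences of slides and $\rho$-jumps ending at $x$, including the empty one. Here $z$ is the starting point, $T$ is the sliding time, and $N$ is the number of $\rho$-jumps. Then $u_i\le V\le u_i+3n\epsilon$. Moreover, $V$ increases by at least $\epsilon/\mu$ across a $\rho$-jump, and by at least $t$ along a slide of duration $t$.

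We smooth $V$ in two ways. Using a fine partition of unity with sample points $x_b$, put
$$V_1(x)=\sum_b\chi_b(x)V(x_b).$$
In slab coordinates, using a fine partition of unity on the level set and a narrow nonnegative mollifier $\kappa$, put
$$V_2(z,t)=\sum_b\widetilde\chi_b(z)\int V(z_b,t-t')\kappa(t')\,dt'.$$
Where it is used, $t\mapsto V(z_b,t)-t$ is non-decreasing. Thus the integral exists and $\partial_tV_2\ge1$.

Let $g$ be a smooth convex combination of $V_1$ and $V_2$, equal to $V_2$ where $\langle u_i\rangle\le\delta/3$ and to $V_1$ where $\langle u_i\rangle\ge2\delta/5$. We choose the smoothing so fine that, on $K_1$, the value $g(x)$ is an average of values of $V$ at points within $\rho$ of $x$, and $|g-u_i|\le4n\epsilon$. On $K_1$, we then have
$$g(x)<g(y)\ \text{ for every jump }(x,y),\qquad Dg\,X_i\ge1\ \text{ where }\langle u_i\rangle\le\delta/3.$$

Replace $G_i$ by $g$. The new map is an immersion because $R$ is one. It is injective because $g$ separates the points in each fiber of $R$.

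**Step 4: matching the levels.** Assume $\epsilon$ is small relative to $\delta$. On each flow line in the slab about $\{u_i=a\}$ that passes near $K$, there is a unique small $\tau(z)$ with $g(z,\tau(z))=a$. It is smooth in $z$, and $|\tau|\le4n\epsilon$.

Fix a cutoff $\beta$ supported in $(-\delta/4,\delta/4)$ with $\beta(0)=1$. Define
$$\psi(z,t)=(z,\ t+\beta(t)\tau(z))$$
in the slabs, and let $\psi$ be the identity elsewhere. For small $\epsilon$, this embeds a neighborhood of $K$ into $K_1$ and moves points by $O(\epsilon)$.

The embedding $G\circ\psi$ remains aligned in the coordinates $j<i$, by (2). For $|t|\le\delta/4$, its $i$-th coordinate has positive $t$-derivative and equals $a$ at $t=0$. Elsewhere the required signs follow from the error bound. Hence it is also aligned in coordinate $i$. ∎

### A.2 From Alignment to Staircase Maps

Let $\theta$ be a $\delta$-staircase and let $Q'$ be a cube. Choose a closed ball $K$ containing the neighborhood of $Q'$ of radius $\sum_j\sup|X_j|$. By Lemma A.2, there is an embedding $G$ near a larger ball $K'$ that is aligned in all $m$ coordinates. Put $v=G_{1:m}$ and $u^t=(1-t)u+tv$ for $0\le t\le1$.

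Every $u^t$ is aligned. Compactness gives $c',C>0$ such that the following hold on $K'$, for all $t$ and all sufficiently small $\delta_1$. At each point, the rows $Du^t_j$ with $\langle u^t_j\rangle\le\delta_1$ form a matrix with $s\ge c'$. For these indices, $|v_j-u_j|\le C\delta_1$.

A partition of unity therefore gives a smooth time-dependent field $Y_t$ of size $O(\delta_1)$ with
$$Du^t_j\,Y_t=-(v_j-u_j)\quad\text{wherever }\langle u^t_j\rangle\le\delta_1.$$
Fix $\delta_1<\delta$ so small that its flow $\psi_t$ carries $K$ into $K'$ for $0\le t\le1$. For every $\delta_1$-staircase $\theta_1$, the time derivative of $\theta_1\circ u^t\circ\psi_t$ vanishes. Hence
$$\theta_1\circ u=\theta_1\circ v\circ\psi_1\quad\text{on }K.\tag{5}$$

Choose an increasing diffeomorphism $\lambda$ of $\mathbb R$ that commutes with integer translations, is supported in $\{\langle t\rangle<\delta\}$, and carries $\operatorname{supp}\theta'$ into $\{\langle t\rangle<\delta_1\}$. Then $\theta_1=\theta\circ\lambda^{-1}$ is a $\delta_1$-staircase. The maps
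$$\Psi_j(x)=\varphi^j_{\lambda(u_j(x))-u_j(x)}(x)$$
are diffeomorphisms, as one sees in slab coordinates. They satisfy $u_j\circ\Psi_j=\lambda\circ u_j$, and they preserve $\theta\circ u_k$ and $\theta_1\circ u_k$ for $k\ne j$.

Thus $\Psi=\Psi_1\circ\dots\circ\Psi_m$ satisfies $\theta\circ u=\theta_1\circ u\circ\Psi$ and $\Psi(Q')\subset K$. By (5),
$$\theta\circ u=\theta_1\circ v\circ\psi_1\circ\Psi\quad\text{on }Q'.$$
For every $\eta>0$, the map
$$\big((\theta_1+\eta\,\mathrm{id})\circ v,\ G_{m+1:l}\big)\circ\psi_1\circ\Psi$$
is a smooth embedding of $Q'$. As $\eta\to0$, its first $m$ components converge to $\theta\circ u$ in $C^\infty$. ∎

## B Proof of Proposition 5.3

### B.1 Two Lemmas

**Lemma B.1.** *Let $f_0:Q\to\mathbb R^m$ be piecewise affine, with all pieces of rank $\min(n,m)$. There is $L\ge1$ such that, for every $\mu>0$, there are a compactly supported smooth map $f_1:\mathbb R^n\to\mathbb R^m$, an $L$-bi-Lipschitz smooth diffeomorphism $\Gamma$ of $\mathbb R^m$, and a finite union $O\subset Q$ of disjoint open cubes, with the following properties.*

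1. *$|Q\setminus O|<\mu$, and $f_1=f_0$ on $O$.*
2. *Both $f_1$ and $f_2=\Gamma\circ f_1$ are $L$-Lipschitz.*
3. *On each cube of $O$, the map $f_2$ is affine. For some set $J$ of $\min(n,m)$ indices, $s(D(f_2)_J)\ge1/L$, and the other components are constant.*

The important point is that $L$ does not depend on $\mu$.

*Proof.* Extend $f_0$ to a compactly supported Lipschitz map, and mollify with a narrow symmetric kernel to obtain $f_1$. This changes $f_0$ on $Q$ only near the faces of its pieces. If $m\le n$, take $\Gamma=\mathrm{id}$.

Suppose $m>n$. Up to a set of arbitrarily small $n$-dimensional measure, $f_0(Q)$ is a finite union of disjoint compact pieces of affine $n$-planes. Their directions belong to a fixed finite set. For a direction $P$, call an index $i$ *settled* if $e_i\in P$ or $e_i\perp P$. If all indices are settled, $P$ is a coordinate plane.

If $i$ is not settled, write $e_i=\cos\omega\,a+\sin\omega\,b$, with unit vectors $a\in P$ and $b\perp P$, and $0<\omega<\pi/2$. Put $e'=\sin\omega\,a-\cos\omega\,b$ and $P_0=P\cap a^\perp$. Let $\zeta$ be a periodic zigzag with slopes $\tan\omega$ and $-\cot\omega$, smoothed on arbitrarily short intervals. Let $\chi$ be a cutoff equal to one near the piece. For small $t>0$, the map
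$$z\mapsto z+\chi(z)\,t\,\zeta(a\cdot z/t)\,b$$
is a diffeomorphism, since it is increasing on each line parallel to $b$. Its derivative is $I+\chi\zeta'\,ba^\top+O(t)$. As $a\perp b$, its bi-Lipschitz constant is bounded in terms of $P$ alone.

Up to arbitrarily small measure, this map turns the piece into finitely many disjoint flat pieces with directions $P_0\oplus\mathbb Re_i$ and $P_0\oplus\mathbb Re'$. In both directions, $i$ is settled and previously settled indices remain settled.

Apply these maps to all pieces, using disjoint supports, and repeat at most $m$ times. The directions that occur depend only on $f_0$. So the composition $\Gamma$ has a bi-Lipschitz bound independent of the discarded measure. Since $f_0$ has finitely many pieces, each of rank $n$, the discarded sets have arbitrarily small preimage in $Q$. Choose $O$ in the remaining part. ∎

**Lemma B.2.** *For all $L,\eta>0$, there is $\delta_0\in(0,1/2)$ with the following property. Every smooth $u^0:\mathbb R^n\to\mathbb R^m$ with $\|Du^0\|_\infty,\|D^2u^0\|_\infty\le L$ is within $\eta$, in the $C^1$ norm, of a $\delta_0$-regular map.*

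*Proof.* Define
$$T(u,y)=\min_{I\ne\emptyset}\max\Big(\max_{j\in I}\langle u_j(y)\rangle,\ s(Du_I(y))\Big).$$
This quantity is $1$-Lipschitz in $u$ for the $C^1$ norm. If it exceeds $\delta_0$ everywhere, then $u$ is $\delta_0$-regular.

First let $u$ have Lipschitz derivative on $Q$. We claim that $T(u+A,\cdot)>0$ on $Q$ for almost every affine map $A$. If $T(u+A,y)=0$, then for some $I$ the value $(u+A)_I(y)$ is integral and the matrix $B=D(u+A)_I(y)$ is not surjective. For each integral value, $A_I$ is a locally Lipschitz function of $(y,B)$. The set of these pairs has dimension $|I|(n+1)-1$ if $|I|\le n$, and dimension $|I|n+n$ otherwise. Both are less than $|I|(n+1)$, the dimension of the space of maps $A_I$. The claim follows.

Modulo integer constants, the maps on $Q$ with first and second derivatives bounded by $L+1$ have compact closure in $C^1$. All maps in this closure have Lipschitz derivative. A finite covering therefore gives, for each $\eta'>0$, a number $\tau(\eta')>0$ such that every such map admits an affine perturbation of size at most $\eta'$ with $T\ge\tau(\eta')$ on $Q$.

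Color the cubes $z+Q$, $z\in\mathbb Z^n$, by $z$ modulo $3$, and treat the $3^n$ colors in turn. At stage $k$, apply the preceding perturbation of size $\eta_k$ on every cube of that color, multiplied by a translate of a fixed cutoff. The cutoffs have disjoint supports, so the change has $C^2$ norm at most $C\eta_k$.

Choose the $\eta_k$ successively so that the total change is less than $\min(\eta,1)$, and the total change after stage $k$ is less than $\tau(\eta_k)/2$. At the end, $T\ge\min_k\tau(\eta_k)/2$ everywhere. None of these constants depends on $u^0$. ∎

### B.2 Main Proof of Proposition 5.3

Piecewise affine maps with pieces of full rank are dense in $W^{1,p}$. Fix such a map $f_0$, and take $L$ from Lemma B.1. We choose the remaining objects in the following order.

1. Choose a small $\gamma>0$, with $\gamma<1/(10L)$, and put $\eta=\gamma/3$ and $\delta=1/2-\gamma$. Choose a $\delta$-staircase $\theta$ with $0\le\theta'\le2$ that equals the identity where $\langle t\rangle\le1/2-3\gamma$.
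2. Take $\delta_0$ from Lemma B.2 for $(L,\eta)$. Choose an increasing diffeomorphism $\phi$ of $\mathbb R$ that commutes with integer translations and fixes $\frac12\mathbb Z$. Require that $\langle\phi(t)\rangle\ge\langle t\rangle$ for all $t$, and that $\langle\phi(t)\rangle>\delta$ when $\langle t\rangle>\delta_0$.
3. Choose $\mu>0$, and take $f_1,f_2,\Gamma,O$ from Lemma B.1. Choose a smooth cutoff $\chi$, compactly supported in $O$, that equals one on an open set $O'$ with $|Q\setminus O'|<2\mu$.
4. Choose a small $h>0$ such that $\langle b/h\rangle<\eta$ for each of the finitely many constant values $b$ in Lemma B.1(3). Arbitrarily small such $h$ exist by Dirichlet's simultaneous approximation theorem.

Put $u^0(y)=f_2(hy)/h+1/2$, where $1/2$ is added to every component. For small $h$, Lemma B.2 gives a $\delta_0$-regular map $u^1$ within $\eta$ of $u^0$ in $C^1$. Define
$$u(y)=\chi(hy)\,u^1(y)+(1-\chi(hy))\,\phi(u^1(y)).$$

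**The map $u$ is $\delta$-regular for small $h$.** If $hy\notin O$, then $u=\phi\circ u^1$ near $y$. Here $\langle u_j\rangle\le\delta$ implies $\langle u^1_j\rangle\le\delta_0$. The required bound follows from the regularity of $u^1$ and $\min\phi'>0$.

Suppose $hy$ lies in a cube of $O$, with index set $J$. For $j\notin J$, the value $u^1_j$ is within $2\eta<\gamma$ of a point of $\mathbb Z+1/2$. The same holds for $u_j$, so $\langle u_j\rangle>\delta$. For $j\in J$,
$$Du_j=\big(\chi+(1-\chi)\phi'(u^1_j)\big)Du^1_j+O(h).$$
Since $s(Du^1_J)\ge1/L-\eta$, the quantity $s(Du_J)$ has a uniform positive lower bound for small $h$.

**The error estimate.** Put
$$F(x)=h\big(\theta\circ u(x/h)-1/2\big).$$
Then $|F-f_2|=O(h)$. For small $h$, we also have $|DF|\le C_\gamma$, where $C_\gamma$ depends on $L$ and $\phi$ but not on $\mu$.

On $O'$, we have $DF_j=\theta'(u^1_j)Du^1_j$. If $j\notin J$, this has norm at most $2\eta$, while $D(f_2)_j=0$. If $j\in J$, it is within $\eta$ of $D(f_2)_j$, except where $u_j^0(x/h)$ lies within $4\gamma$ of $\mathbb Z+1/2$. On each cube, $(f_2)_j$ is a non-constant affine function. The exceptional set therefore has relative measure $8\gamma+o(1)$ as $h\to0$. The derivative error on it is at most $3L+2\eta$. Enlarging $C_\gamma$, we obtain
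$$\|DF-Df_2\|_{L^p(Q)}\le C\gamma^{1/p}+C_\gamma\mu^{1/p}+o(1),\tag{6}$$
where $C$ depends only on $L,n,m,p$.

Finally,
$$D(\Gamma^{-1}\circ F)-Df_1=D\Gamma^{-1}(F)\,(DF-Df_2)+\big(D\Gamma^{-1}(F)-D\Gamma^{-1}(f_2)\big)Df_2.$$
The first term has norm at most $L|DF-Df_2|$. The second tends to zero uniformly as $h\to0$. Also, $\Gamma^{-1}\circ F\to f_1$ uniformly, and $f_1\to f_0$ in $W^{1,p}$ as $\mu\to0$.

Choose first $\gamma$, then $\mu$, and then $h$ sufficiently small. By (6), $\Gamma^{-1}\circ F$ is arbitrarily close to $f_0$ in $W^{1,p}$. It has the form required by Proposition 5.3. ∎

## C Proof of Theorem 5.7

Let $l=m+k\ge\Omega_{C^0}(n,m)$, and assume
$$2l\ge2n+m+3,\qquad 2l\ge3n+3.\tag{7}$$
Together, these say that $l\ge n+\lfloor\max(n,m)/2\rfloor+2$. Fix a smooth $f:\mathbb R^n\to\mathbb R^m$.

Let $\mathcal P=\mathbb R^n\times S^{n-1}\times[0,\infty)$. A point $(x,v,t)$ has *head* $x+tv$ and *tail* $x-tv$. The involution $v\mapsto-v$ is free, and "odd" refers to this involution. Let $\mathcal P_Q$ be the compact set of points whose head and tail lie in $Q$. For a smooth map $u$, define the odd map
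$$\partial u(x,v,t)=\frac12\int_{-1}^1Du(x+\tau tv)\,v\,d\tau.$$
It is the difference quotient of $u$ when $t>0$, and it is $Du(x)v$ when $t=0$. Thus $u$ embeds $Q$ exactly when $\partial u$ has no zero on $\mathcal P_Q$.

**Step 1: an odd map that complements $\partial f$.** Add a small generic linear map to $f$. By Sard's theorem, zero is then a regular value of $\partial f$ and of its restriction to $t=0$. So $M=(\partial f)^{-1}(0)$ is empty or is a manifold with boundary of dimension $2n-m$.

Suppose $M$ is nonempty. An invariant collar gives an equivariant map from $M\cap\mathcal P_Q$ into a compact invariant polyhedron $Z\subset M\cap\{t>0\}$. The points of $Z$ are transverse pairs, so Lemma 5.5 applies.

Let $\mathcal F$ be the space of maps $D^m\to S^{m+k-1}$ that equal $e\mapsto(e,0)$ on the boundary. Give it the involution $\gamma(e)\mapsto-\gamma(-e)$. Lemma 5.5 provides an equivariant map $Z\to\mathcal F$. There is also an equivariant inclusion
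$$S^{k-1}\to\mathcal F,\qquad z\mapsto\big(e\mapsto(e,\sqrt{1-|e|^2}\,z)\big).$$
The space $\mathcal F$ is homotopy equivalent to the $m$-fold loop space of $S^{m+k-1}$, and this inclusion is the iterated suspension map. By Freudenthal's theorem, it is $(2k-3)$-connected. The action on $Z$ is free, and $\dim Z\le2n-m\le2k-3$ by (7). We can therefore deform the map $Z\to\mathcal F$ into $S^{k-1}$, one orbit of cells at a time.

Pull back to $M\cap\mathcal P_Q$, extend, smooth, and take the odd part. This gives a smooth odd map $\phi:\mathcal P\to\mathbb R^k$ such that $(\partial f,\phi)$ has no zero on $\mathcal P_Q$. If $M$ is empty, take $\phi=0$.

**Step 2: replacing one component by a difference quotient.** Suppose that $(\partial u,\phi_0,\widehat\phi):\mathcal P\to\mathbb R^l$ is smooth, odd and nowhere zero on $\mathcal P_Q$, with $\phi_0$ scalar. We show that, after arbitrarily small polynomial perturbations of $u$ and $\widehat\phi$, the component $\phi_0$ can be replaced by some $\partial g$.

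Put $\Xi=(\partial u,\widehat\phi)$, with values in $\mathbb R^{l-1}$. Perturb $u$ by a generic polynomial, and $\widehat\phi$ by a generic odd polynomial in $(x,v,t)$, both of sufficiently high degree. We can arrange the following.

- (a) Zero is a regular value of $\Xi|_{t=0}$. Call its zero set $\Sigma_0$.
- (b) At $(x,v)\in\Sigma_0$, the derivative of $\Xi|_{t=0}$ does not vanish on any nonzero vector $(av,\dot v)$ with $a\in\mathbb R$ and $\dot v\perp v$.
- (c) Two zeros of $\Xi$ in different orbits have no endpoint in common.

Statement (a) is Sard's theorem. A failure of (b), with $(a,\dot v)$ normalized, imposes $2(l-1)$ equations on a manifold of dimension $3n-2$. The parameters vary these equations independently. For the components of $u$, this is because $Du(x)v$ and $aD^2u(x)(v,v)+Du(x)\dot v$ are independent linear functionals.

A failure of (c) imposes $2(l-1)$ equations on one of three kinds of configuration: three distinct points, two distinct points with a direction at one of them, or one point with two non-parallel directions. Each family has dimension at most $3n$, and the equations are again independent. Since $2(l-1)>3n$ by (7), Section 3.3 gives (b) and (c).

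Let
$$\Sigma^+=\{\Xi=0,\ \phi_0>0\}\cap\mathcal P_Q.$$
This set is compact and contains exactly one point of each orbit of zeros of $\Xi$ in $\mathcal P_Q$. It suffices to find $g$ with $\partial g>0$ on $\Sigma^+$.

By (a)–(c), the map $(x,v)\mapsto x$ is an injective immersion of $\Sigma_0\cap\{\phi_0>0\}$, and $v$ is nowhere tangent to it. A tubular neighborhood thus gives a smooth function $g_1$ with $Dg_1(x)v=1$ on the compact set $\Sigma^+\cap\Sigma_0$. By compactness, $\partial g_1>0$ on $\Sigma^+\cap\{t<t_0\}$ for some $t_0>0$.

By (c), the heads of $\Sigma^+\cap\{t\ge t_0\}$ and the tails of $\Sigma^+$ form disjoint compact sets. Choose a smooth $\beta\ge0$ that equals one on the first set and vanishes near the second. Then $\partial\beta\ge0$ on $\Sigma^+$, and $\partial\beta$ has a positive lower bound on $\Sigma^+\cap\{t\ge t_0\}$. For large $A$, the function $g=g_1+A\beta$ has $\partial g>0$ on $\Sigma^+$.

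**Step 3: iteration.** Start from Step 1 and apply Step 2 a total of $k$ times, appending $g$ to $u$ each time. We obtain a smooth map $G:\mathbb R^n\to\mathbb R^l$ such that $\partial G$ has no zero on $\mathcal P_Q$. Hence $G$ embeds $Q$. Its first $m$ components differ from $f$ by a polynomial that is arbitrarily small in $C^r(Q)$. ∎
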